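# A sharp converse of Ostrowski's theorem for Weyl-type relative perturbation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $E$ be Hermitian, where $A$ has rank $r\ge1$ and arbitrary inertia. Suppose that, for all real $|s|\le 1/k$, each eigenvalue of $A+sE$ differs from the corresponding eigenvalue of $A$ by a relative amount of at most $k|s|$. We prove that if $kr(1+\log r)\le 1/100$, then $A+E=X^*AX$ with $\|X-I\|\le 13kr(1+\log r)$. The best coefficient of $k$ as $k\to0$ is $(1/\pi+o(1))\,r\log r$ for large $r$. Hence this hypothesis on eigenvalues alone forces a relative-gap bound for eigenvectors. The theorem extends to singular values, and to perturbations that are polynomials of degree $d$ in $s$, for which the exact order is $r(d+\log r)$. We also show that $A+sE$ satisfies the hypothesis for some $k$ exactly when the spectral radius of $(A-itI)^{-1}E$ is bounded over real $t\neq0$.

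**Keywords:** Relative perturbation bounds; Indefinite Hermitian matrices; Multiplicative perturbation; Ostrowski's theorem; Eigenvectors; Singular values

**AMS subject classification:** 15A18, 15A42, 41A17, 65F15

## 1 Introduction

For $n\times n$ Hermitian matrices $A$ and $E$, a Weyl-type relative bound is an inequality
$$|\lambda_j(A+E)-\lambda_j(A)|\le k|\lambda_j(A)|,\qquad j\in\{1,\dots,n\}. \tag{1}$$
There are two established ways to obtain one.

The additive approach measures $E$ against $A$. For non-singular $A$, Veselić and Slapničar [15] and Dopico, Moro and Molera [4] obtain (1) when $k=\||A|^{-1/2}E|A|^{-1/2}\|\le1$. Ma [11] allows $k=\|A_1^{-1}EA_2^{-1}\|\le 1$ for any factorisation $A=A_1A_2=A_2A_1$, and gives a version with shifted indices for singular $A$.

The multiplicative approach writes $A+E=X^*AX$ with $\|X-I\|\le\eta<1$. Ostrowski's theorem [13] then gives (1) with $k=2\eta+\eta^2$. This representation also controls eigenvectors in terms of relative gaps [5, 10], and it underlies the accurate SVD algorithms of [3]. However, $X$ has had to be found separately for each class of matrices and perturbations.

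Our goal is to prove a converse: a relative bound for the eigenvalues forces such an $X$ to exist. Inequality (1) for a single $E$ is not enough, since $A+E$ could be any matrix unitarily similar to $A$. But the additive constants above are homogeneous in $E$, so for non-singular $A$ those theorems show that $A(s)=A+sE$ satisfies
$$|\lambda_j(A(s))-\lambda_j(A)|\le k|s|\,|\lambda_j(A)|\qquad\text{for all } j \text{ and all real } |s|\le 1/k. \tag{2}$$
We take (2) as our hypothesis, and we allow $A(s)$ to be any Hermitian matrix polynomial with $A(0)=A$.

Converses are known in special cases. For positive definite $A$ and $A(s)=A+sE$, condition (2) gives $-kA\le E\le kA$ at once, and eigenvector bounds then follow from [12]. Demmel and Gragg [2] show that a sparsity pattern always determines singular values to high relative accuracy exactly when it is acyclic, in which case entrywise perturbations are diagonal scalings. We know of no earlier converse for general indefinite matrices. For these, (2) gives no bound on $\||A|^{-1/2}E|A|^{-1/2}\|$, even when $n=4$.

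In Section 2 we prove the main result, Theorem 2.4. If $A(s)$ has degree at most $d$ and satisfies (2), $A$ has rank $r$, and $kr(d+\log r)\le1/100$, then
$$A(1)=X^*AX,\qquad \|X-I\|\le 13\,kr(d+\log r).$$
It follows that, in a polynomially parametrised class of Hermitian matrices, parameters that determine all eigenvalues to high relative accuracy in the sense of (2) also determine the eigenvectors up to relative gaps.

In Section 3 we show that the order $r(d+\log r)$ is exact, and that for $d=1$ the best constant for small $k$ is asymptotic to $\pi^{-1}r\log r$. We also characterise (2) by a spectral radius, and treat bounds that are partly relative and partly absolute.

In Section 4 we obtain the converse for singular values of rectangular matrices.

**Preliminaries.** Eigenvalues and singular values are in decreasing order, with zero eigenvalues in their natural position. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_1$ for the trace norm, $|A|=(A^*A)^{1/2}$ and $x_+=\max\{x,0\}$. The Jordan–Wielandt matrix of $G$ is
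$$\mathcal J(G)=\begin{bmatrix}0&G\\G^*&0\end{bmatrix}.$$
Its eigenvalues are $\pm\sigma_j(G)$, together with zeros if $G$ is not square.

A *family of degree at most $d$*, where $d\ge1$, is a polynomial $A(z)=A+zE_1+\dots+z^dE_d$ with Hermitian $n\times n$ coefficients. Throughout, $r=\operatorname{rank}A\ge1$. For real $t\ne0$ we factorise
$$f_t(z)=\frac{\det(A(z)-itI)}{\det(A-itI)}=\prod_l\bigl(1+\mu_l(t)z\bigr),\qquad \mu_l(t)\neq0,$$
and define
$$\rho=\sup_{t\ne0}\max_l|\mu_l(t)|,\qquad \nu=\sup_{t\neq0}\sum_l(\operatorname{Im}\mu_l(t))_+ ,$$
where empty sums and maxima are zero. The polynomial $f_t$ has no real zeros, and the $\mu_l(-t)$ are the conjugates of the $\mu_l(t)$. When $A(z)=A+zE$, the $\mu_l(t)$ are the non-zero eigenvalues of $(A-itI)^{-1}E$.

## 2 Congruences from Weyl-type relative bounds

### 2.1 Construction of the congruence

An infinitesimal congruence changes a Hermitian matrix $B$ by $Y^*B+BY$. We first determine the smallest norm of a $Y$ that produces a given change.

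**Theorem 2.1.** *Let $B$ and $F$ be Hermitian and $\beta\ge0$. There is a matrix $Y$ with $F=Y^*B+BY$ and $\|Y\|\le\beta$ if and only if*
$$|x^*Fx|\le2\beta\|x\|\,\|Bx\|\qquad\text{for all }x. \tag{3}$$

*Proof.* Necessity follows from the Cauchy–Schwarz inequality. For sufficiency, assume first that $B$ is non-singular. The set $\{Y^*B+BY:\|Y\|\le\beta\}$ is compact and convex. Its support function at a Hermitian matrix $W$ is
$$\max_{\|Y\|\le\beta}2\operatorname{Re}\operatorname{tr}(Y^*BW)=2\beta\|BW\|_1 .$$
By separation and continuity, it suffices to prove $\operatorname{tr}(WF)\le2\beta\|BW\|_1$ for non-singular Hermitian $W$.

Take the polar factorisation $BW=UQ$, where $Q$ is positive definite. Diagonalise $Q$ and $W$ by one congruence, so that $Q=ZZ^*$ and $W=Z\Omega Z^*$ with $\Omega=\operatorname{diag}(\omega_j)$ real. Then $BZ\Omega=UZ$, so the columns of $Z$ satisfy $|\omega_j|\,\|Bz_j\|=\|z_j\|$. By (3),
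$$\operatorname{tr}(WF)=\sum_j\omega_jz_j^*Fz_j\le2\beta\sum_j\|z_j\|^2=2\beta\operatorname{tr}Q=2\beta\|BW\|_1 .$$

If $B$ is singular, let $\Pi$ be the orthogonal projector onto its null space. Since $\|(B+\varepsilon\Pi)x\|\ge\|Bx\|$, we can apply the above to $B+\varepsilon\Pi$ and take a limit point of the resulting matrices $Y$ as $\varepsilon\to0$. ∎

To verify (3) we use the rational Bernstein inequality of Borwein and Erdélyi [1], in its form for the real line. Let $a_1,\dots,a_m$ be non-real, and let $g(z)=p(z)/\prod_l(z-a_l)$, where $p$ is a complex polynomial of degree at most $m$. If $|g|\le1$ on $\mathbb R$, then for real $s$,
$$|g'(s)|\le\max\Bigl\{\sum_{\operatorname{Im}a_l>0}\frac{2|\operatorname{Im}a_l|}{|s-a_l|^2},\ \sum_{\operatorname{Im}a_l<0}\frac{2|\operatorname{Im}a_l|}{|s-a_l|^2}\Bigr\}. \tag{4}$$

**Theorem 2.2.** *If a family has $\rho<1$, then $A(1)=X^*AX$ for a non-singular $X$ with*
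$$\|X^{\pm1}-I\|\le\exp\Bigl(\frac{\nu}{1-\rho}\Bigr)-1 .$$
*If the family has real coefficients, $X$ can be taken real.*

*Proof.* Fix $t>0$ and let $R(z)=(A(z)-itI)^{-1}$. The Cayley transform
$$U(z)=(A(z)+itI)R(z)=I+2itR(z)$$
is unitary for real $z$. For unit vectors $u,v$, the function $f_t(z)\,u^*U(z)v$ is a polynomial by Cramer's rule. Its degree is at most that of $f_t$, because $U$ is bounded on $\mathbb R$.

Hence (4) applies to $u^*U(z)v$ with $a_l=-1/\mu_l(t)$. The imaginary parts of $a_l$ and $\mu_l(t)$ have the same sign, and for $0\le s\le1$,
$$\frac{|\operatorname{Im}a_l|}{|s-a_l|^2}=\frac{|\operatorname{Im}\mu_l(t)|}{|1+s\mu_l(t)|^2}\le\frac{|\operatorname{Im}\mu_l(t)|}{(1-\rho s)^2}.$$
Using the definition of $\nu$ at both $t$ and $-t$, we get $\|U'(s)\|\le2\beta(s)$, where $\beta(s)=\nu/(1-\rho s)^2$. Since $U'=-2itRA'R$, this says that $t\|R(s)A'(s)R(s)\|\le\beta(s)$.

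Evaluate $R(s)A'(s)R(s)$ between the vectors $(A(s)+itI)x$ and $(A(s)-itI)x$. Both have squared norm $\|A(s)x\|^2+t^2\|x\|^2$, so
$$|x^*A'(s)x|\le\beta(s)\bigl(t\|x\|^2+t^{-1}\|A(s)x\|^2\bigr). \tag{5}$$
The infimum of the right side over $t>0$ is $2\beta(s)\|x\|\|A(s)x\|$. By Theorem 2.1, for each $s\in[0,1]$ there is a $Y(s)$ with
$$A'(s)=Y(s)^*A(s)+A(s)Y(s),\qquad\|Y(s)\|\le\beta(s). \tag{6}$$
The pairs $(s,Y)$ satisfying (6) form a compact set, so $Y(s)$ can be chosen measurably, for example as the lexicographically least solution (Filippov's lemma [6]). For a real family, we replace $Y(s)$ by its entrywise real part, which also satisfies (6).

Let $X(s)$ be the absolutely continuous solution of $X'=XY$, $X(0)=I$. Both $X(s)^*AX(s)$ and $A(s)$ solve $M'=Y^*M+MY$, $M(0)=A$, so they coincide. Also $(X^{-1})'=-YX^{-1}$. Grönwall's inequality gives
$$\|X(1)^{\pm1}-I\|\le\exp\Bigl(\int_0^1\beta(s)\,ds\Bigr)-1,$$
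and the integral equals $\nu/(1-\rho)$. ∎

### 2.2 The main converse theorem

The quantities $\rho$ and $\nu$ depend only on characteristic polynomials, so they can be estimated from eigenvalues. We use a Carleman-type integral, as is done for perturbation determinants in the theory of Volterra operators [7]. For positive integers $r$ and $d$, put
$$L=d+\log r,\qquad c(r,d)=\frac r\pi\log(rL^2)+5rd .$$
Note that $c(r,d)\le6rL$.

**Theorem 2.3.** *Let $f(z)=\prod_l(1+\mu_lz)$ have degree at most $rd$ and no real zeros. If $|f(s)-1|\le(1+|s|)^r-1$ on $[-1,1]$, then*
$$\max_l|\mu_l|\le50rL,\qquad\sum_l(\operatorname{Im}\mu_l)_+\le c(r,d).$$

*Proof.* A polynomial of degree at most $m$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|s|)^m$ for real $|s|\ge1$. Therefore $\log|f|\le\phi$ on $\mathbb R$, where
$$\phi(s)=\begin{cases}r|s|,&|s|\le1,\\ rd\log(4|s|),&|s|>1.\end{cases}$$
For $0<a\le1$,
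$$\int_a^\infty\frac{\phi(s)}{s^2}\,ds=r\log\frac1a+(1+\log4)rd. \tag{7}$$

Let $\delta=1/(20rL)$. For non-real $z$ with $|z|\le\delta$, we use the Poisson inequality
$$\log|f(z)|\le\frac{|\operatorname{Im}z|}{\pi}\int_{\mathbb R}\frac{\phi(s)}{|s-z|^2}\,ds .$$
The range $|s|\le2\delta$ contributes at most $2r\delta$. Elsewhere $|s-z|\ge|s|/2$. By (7),
$$\log|f(z)|\le r\delta\Bigl(2+\frac8\pi\bigl(\log(10rL)+(1+\log4)d\bigr)\Bigr)\le14\,r\delta L=0.7,$$
where we used $\log(10rL)\le1.31+\log r+L$ and $d\ge1$. By continuity, $|f|\le e^{0.7}$ on the whole disc $|z|\le\delta$. As $f(0)=1$, Jensen's formula shows that every zero has modulus at least $e^{-0.7}\delta$. Thus $|\mu_l|\le 20e^{0.7}rL\le50rL$.

For the second bound, let $h(z)=f(z)f(-z)$. For $\operatorname{Re}w>0$ we have $\int_0^\infty s^{-2}\log(1+w^2s^2)\,ds=\pi w$. Taking $w=\pm i\mu_l$ and adding real parts gives
$$\pi\sum_l|\operatorname{Im}\mu_l|=\int_0^\infty\frac{\log|h(s)|}{s^2}\,ds. \tag{8}$$
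The function $h-1$ has a double zero at the origin and is bounded by $e^{1.4}+1<6$ on $|z|\le\delta$. By the Schwarz lemma, $\log|h(s)|\le|h(s)-1|\le6s^2/\delta^2$ on $[0,\delta]$.

Split (8) at $a=r\delta^2=1/(400rL^2)\le\delta$, and use $\log|h|\le2\phi$ beyond $a$. This yields
$$\pi\sum_l|\operatorname{Im}\mu_l|\le6r+2r\log(400rL^2)+2(1+\log4)rd\le2r\log(rL^2)+23rd .$$
Finally, the hypothesis gives $|\sum_l\mu_l|=|f'(0)|\le r$. Hence
$$\sum_l(\operatorname{Im}\mu_l)_+\le\frac12\Bigl(r+\sum_l|\operatorname{Im}\mu_l|\Bigr)\le c(r,d).\qquad∎$$

We can now prove the main result.

**Theorem 2.4.** *Let a family of degree at most $d$ satisfy (2), and let $A$ have rank $r$. Then*
$$\rho\le50rLk,\qquad\nu\le c(r,d)k. \tag{9}$$
*If moreover $50rLk<1$, then $A(1)=X^*AX$ for a non-singular $X$ with*
$$\|X^{\pm1}-I\|\le\eta:=\exp\Bigl(\frac{c(r,d)\,k}{1-50rLk}\Bigr)-1. \tag{10}$$
*In particular, $\eta\le13rLk$ when $rLk\le1/100$.*

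*Proof.* By (2), $A(s)$ has rank $r$ for $|s|<1/k$. So all minors of $A(z)$ of order greater than $r$ vanish identically. Expanding $\det(A(z)-itI)$ in principal minors shows that $\deg f_t\le rd$.

For real $|s|\le1/k$,
$$f_t(s)=\prod_{j:\lambda_j(A)\ne0}\Bigl(1+\frac{\lambda_j(A(s))-\lambda_j(A)}{\lambda_j(A)-it}\Bigr),$$
and each of the $r$ fractions has modulus at most $k|s|$. Therefore $|f_t(s)-1|\le(1+k|s|)^r-1$. Applying Theorem 2.3 to $f_t(z/k)$ for every $t\ne0$ gives (9), and Theorem 2.2 then gives (10).

If $rLk\le1/100$, the exponent in (10) is at most $12rLk\le0.12$, which gives the last claim. ∎

**Remark.** The range $|s|\le1/k$ in (2) cannot be replaced by $|s|\le1$. Take $A=\operatorname{diag}(1,-1)$ and $E=\begin{bmatrix}0&\varepsilon\\ \varepsilon&0\end{bmatrix}$. The inequality in (2) holds on $[-1,1]$ with $k=\varepsilon^2/2$, whereas $X^*AX=A+E$ forces $\|X-I\|\ge\sqrt{1+\varepsilon}-1$.

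Eigenvector bounds now follow by the argument of Eisenstat and Ipsen [5].

**Corollary 2.4.1.** *Assume (2) and $50rLk<1$. Let $A(1)y=\tilde\lambda y$ with $\|y\|=1$, and let $g>0$. Let $\mathcal V$ be spanned by the eigenvectors of $A$ whose eigenvalues satisfy $|\lambda-\tilde\lambda|\le g|\tilde\lambda|$. Then*
$$\operatorname{dist}(y,\mathcal V)\le\eta\,(1+2/g).$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. From $X^*AXy=\tilde\lambda y$ we get
$$(A-\tilde\lambda I)\Pi Xy=\tilde\lambda\,\Pi(X^{-*}-X)y .$$
On $\mathcal V^\perp$, the eigenvalues of $A-\tilde\lambda I$ exceed $g|\tilde\lambda|$ in modulus. So $\|\Pi Xy\|\le2\eta/g$, also when $\tilde\lambda=0$. Finally, $\|y-Xy\|\le\eta$. ∎

The next result applies to matrices given by their entries, by factors, or by any other polynomial parametrisation. The number of parameters does not enter the bound.

**Corollary 2.4.2.** *Let $M(p)$ be a Hermitian matrix whose entries are polynomials of total degree at most $d$ in real parameters $p_1,\dots,p_m$. Fix $p$, and let $M(p)$ have rank $r\ge1$. Suppose that, for every $\varepsilon\le1/\kappa$, relative changes of at most $\varepsilon$ in the parameters cause relative changes of at most $\kappa\varepsilon$ in all eigenvalues. If $|\tilde p_l-p_l|\le\varepsilon|p_l|$ for all $l$ and $rL\kappa\varepsilon\le1/100$, then*
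$$M(\tilde p)=X^*M(p)X,\qquad\|X^{\pm1}-I\|\le13rL\kappa\varepsilon,$$
*and the bound of Corollary 2.4.1 holds with $\eta\le13rL\kappa\varepsilon$.*

*Proof.* The family $A(s)=M(p+s(\tilde p-p))$ satisfies (2) with $k=\kappa\varepsilon$. ∎

## 3 Sharpness and properties of the main result

### 3.1 The optimal constant

For positive semi-definite $A$ and $A(s)=A+sE$, no factor depending on $r$ is needed. Indeed, (2) at $s=\pm1/k$ gives $-kA\le E\le kA$. If $k<1$, Theorem 2.1 then gives (6) with $\beta(s)=k/(2-2ks)$, so $\|X-I\|\le(1-k)^{-1/2}-1$.

For indefinite matrices, the leading term of $c(r,1)$ is attained. Put
$$\alpha_{jl}=\cot\frac{(2l-1)\pi}{2j},\qquad S_j=\sum_{l=1}^j|\alpha_{jl}| .$$
Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$, we have $S_j=\frac2\pi j\log j+O(j)$.

**Theorem 3.1.** *Let $N\ge2$, $d\ge1$ and*
$$0<\gamma<\max\Bigl\{\frac{S_{N-1}+S_N}{2},\ \frac{(2N-1)d}{8}\Bigr\}.$$
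*For every sufficiently small $k>0$, there is a family of degree at most $d$ satisfying (2), with $A$ non-singular of order $2N$, such that:*

1. *Every $X$ with $X^*AX=A(1)$ has $\|X-I\|\ge\gamma k$.*
2. *The smallest positive eigenvalue $\lambda$ of $A$ is simple and at distance $2\lambda$ from the rest of the spectrum. Its eigenvector makes an angle of at least $\gamma k$ with the corresponding eigenvector of $A(1)$.*

*Proof.* We first reduce the problem to prescribing leading principal minors. Suppose that $T(s)$ is an $N\times N$ matrix polynomial of degree at most $d$ with $T(0)=I$. Suppose that its leading principal minors $m_0=1,m_1,\dots,m_N$ do not vanish on $[-1,1]$ and satisfy
$$\Bigl|\frac{|m_j(s)|}{|m_{j-1}(s)|}-1\Bigr|\le|s|\qquad(-1\le s\le1). \tag{11}$$
Let $w$ be the $(N,N)$ entry of $T'(0)$. We claim that both conclusions hold whenever $\gamma<|\operatorname{Im}w|/2$.

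Choose $\theta\in(0,1)$ with $\gamma':=\theta|\operatorname{Im}w|/2>\gamma$. Let
$$G(s)=DT(s)D,\qquad D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^N).$$
The $j$th compound matrix of $G(s)$, divided by $\varepsilon^{j(j+1)}$, is a polynomial in $(\varepsilon,s)$. At $\varepsilon=0$ its only non-zero entry is $m_j(s)$, so its largest singular value is simple and non-zero there. Its norm $P_j(\varepsilon,s)$ is therefore real analytic near $\{0\}\times[-1,1]$.

With $P_0=1$, we have for $0<\varepsilon<1$
$$\frac{\sigma_j(G(s))}{\sigma_j(G(0))}=\frac{P_j(\varepsilon,s)}{P_{j-1}(\varepsilon,s)} .$$
This ratio equals $1$ at $s=0$ and tends to $|m_j/m_{j-1}|$ in $C^1[-1,1]$ as $\varepsilon\to0$. By (11), we can fix $\varepsilon\le1/2$ so that every such ratio differs from $1$ by at most $|s|/\theta$ on $[-1,1]$. Then
$$A(s)=\mathcal J(G(\theta ks))$$
satisfies (2) for every $k>0$.

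The matrix $A=\mathcal J(D^2)$ does not depend on $k$. Its eigenvalues of least modulus are $\pm\lambda$, where $\lambda=\varepsilon^{2N}$, with eigenvectors $u_\pm=2^{-1/2}\begin{bmatrix}e_N\\ \pm e_N\end{bmatrix}$. As $k\to0$,
$$|u_-^*(A(1)-A)u_+|=\lambda\theta k|\operatorname{Im}w|+O(k^2)=2\lambda\gamma'k+O(k^2). \tag{12}$$
Suppose $X=I+Y$ satisfies $X^*AX=A(1)$ and $\|Y\|<\gamma k$. Then $A(1)-A=Y^*A+AY+Y^*AY$, so the left side of (12) is at most $2\lambda\gamma k+O(k^2)$. This is impossible for small $k$, which proves conclusion 1.

By (12) and first-order perturbation theory, the perturbed unit eigenvector near $u_+$ has a component of modulus $\gamma'k+O(k^2)$ along $u_-$. This proves conclusion 2, and the claim.

To construct $T$, we use the fact that the eigenvalues of all leading principal submatrices $H_j$ of a matrix $H$ can be prescribed [14]. Given monic polynomials $\chi_j$ of degree $j$, define $h_{lj}$ by
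$$x\chi_{j-1}(x)=\chi_j(x)+\sum_{l\le j}h_{lj}\chi_{l-1}(x).$$
The upper Hessenberg matrix $H$ with these entries and unit subdiagonal has $\det(xI-H_j)=\chi_j(x)$.

*First construction.* Let $H_j$ have the eigenvalues $i|\alpha_{jl}|$ for $j<N$, and let $H_N$ have the eigenvalues $-i|\alpha_{Nl}|$. Put $T(s)=I+sH$. Comparing zeros and the value at $s=0$ gives
$$\prod_{l=1}^j(1+is\alpha_{jl})=\frac{(1+s)^j+(1-s)^j}{2}.$$
For real $s$, the modulus of each factor is independent of the sign of $\alpha_{jl}$. So the right side equals $|m_j(s)|$.

On $[-1,1]$, the ratio $|m_j/m_{j-1}|$ is thus a weighted mean of $1+s$ and $1-s$, with weights proportional to $(1\pm s)^{j-1}$. This proves (11). Moreover,
$$w=\operatorname{tr}H_N-\operatorname{tr}H_{N-1}=-i(S_N+S_{N-1}).$$

*Second construction.* Let $q$ be the Taylor polynomial of degree $d$ of $e^{ids/4}$, and let $\bar q$ have the conjugate coefficients. On $[-1,1]$,
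$$\bigl||q(s)|-1\bigr|\le\frac{(d|s|/4)^{d+1}}{(d+1)!}\le(e/4)^{d+1}|s|\le\frac{|s|}2 .$$
Let all eigenvalues of $H_j$ be $0$ for $j<N$ and $1$ for $j=N$, so that $h_{NN}=N$. Put $T=qI+(\bar q-q)H$. Then $m_j=q^j$ for $j<N$ and $m_N=\bar q^{\,N}$. Hence (11) holds, and $w=-i(2N-1)d/4$.

The two constructions give the two terms in the maximum. ∎

Let $C(r,d)$ be the infimum of the numbers $C$ with the following property. For all sufficiently small $k$, every family of degree at most $d$ that satisfies (2) and has $\operatorname{rank}A=r$ admits an $X$ with $A(1)=X^*AX$ and $\|X-I\|\le Ck$.

**Corollary 3.1.1.** *As $r\to\infty$,*
$$C(r,1)=\frac1\pi\,r\log r+O(r\log\log r).$$
*For all $r\ge4$ and $d\ge1$, $C(r,d)$ lies between two positive absolute multiples of $r(d+\log r)$.*

*Proof.* Theorem 2.4 gives $C(r,d)\le c(r,d)$. For the lower bounds, use Theorem 3.1 with $N=\lfloor r/2\rfloor$, appending a constant $1\times1$ block equal to $1$ when $r$ is odd. This preserves (2), because the maps $x\mapsto x\pm k|s||x|$ are non-decreasing for $k|s|\le1$. The argument from (12) is unchanged. ∎

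### 3.2 Relation to the known relative bounds

By (9), condition (2) requires $\rho<\infty$. We now show that this is also sufficient, with a constant independent of $n$, $r$ and $d$. The proof bounds derivatives of real roots through their behaviour at complex parameters, an idea familiar from the theory of hyperbolic analytic functions [8, Section 8.7].

**Theorem 3.2.** *Let a family have $\rho<\infty$, and let $s$ be real with $\rho|s|<1$. Then $A(s)$ has the same inertia as $A$, and whenever $\lambda_j(A)\ne0$,*
$$\frac{1-\rho|s|}{1+\rho|s|}\le\frac{\lambda_j(A(s))}{\lambda_j(A)}\le\frac{1+\rho|s|}{1-\rho|s|}. \tag{13}$$

*Proof.* Fix a finite $b$ with $|s|<b<1/\rho$. For $|z|<b$, the matrix $A(z)$ has no non-zero imaginary eigenvalue. Write
$$\det(\lambda I-A(z))=\lambda^m\chi(z,\lambda),\qquad \chi(\cdot,0)\not\equiv0 .$$
If $\chi(\cdot,0)$ had a zero in the disc, then by Hurwitz's theorem so would $\chi(\cdot,it)$ for small $t\neq0$, which is impossible. The roots of $\chi(z,\cdot)$ therefore avoid the whole imaginary axis. This proves the statement on inertia.

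Suppose $A$ has positive eigenvalues. Let $u(z)$ be the largest argument of a root of $\chi(z,\cdot)$ in the right half-plane. Off a finite set the roots are locally holomorphic, so $u$ is locally a maximum of harmonic functions there. As $u$ is continuous, it is subharmonic on the whole disc. It is less than $\pi/2$ and vanishes on the real diameter. The maximum principle for bounded subharmonic functions gives
$$u(z)\le\arg\frac{b+z}{b-z}\qquad(|z|<b,\ \operatorname{Im}z>0), \tag{14}$$
since the right side is harmonic, zero on the diameter and $\pi/2$ on the open semicircle.

By Rellich's theorem [9, Section II.6], near a real point $x$ the eigenvalues are holomorphic functions that are real on the real axis. A positive branch satisfies $\arg\lambda(x+iy)=y\lambda'(x)/\lambda(x)+O(y^2)$. Using (14), and the same inequality with $-\arg$ in the definition of $u$, we obtain
$$\Bigl|\frac{\lambda'(x)}{\lambda(x)}\Bigr|\le\frac{2b}{b^2-x^2}.$$
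The ordered eigenvalues are continuous and piecewise given by such branches. Integrating from $0$ to $s$ and letting $b\to1/\rho$ proves (13) for the positive eigenvalues. For the negative ones, consider $-A(z)$. ∎

**Corollary 3.2.1.** *A family satisfies (2) for some $k$ if and only if $\rho<\infty$. In that case the infimum $k_*$ of such $k$ satisfies*
$$\frac{\rho}{50rL}\le k_*\le3\rho .$$

*Proof.* The lower bound is (9). If $k>3\rho$ and $|s|\le1/k$, then (13) bounds the relative change by $2\rho|s|/(1-\rho|s|)\le k|s|$. ∎

**Remark.** The upper bound in (13) is sharp for $n=2$ and $d=1$. For $0<a<1$, take
$$A=\begin{bmatrix}-1&\sqrt{2M}\\ \sqrt{2M}&-M\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&aM\end{bmatrix}.$$
Then
$$|\mu_1(t)|^2=\frac{a^2M^2(1+t^2)}{(M+t^2)^2+t^2(M+1)^2},$$
so $\rho=a$. As $M\to\infty$, the positive eigenvalues of $A$ and $A+E$ tend to $1$ and $(1+a)/(1-a)$ respectively.

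**Remark.** For non-singular $A$ and $d=1$, $\rho$ is at most each of the constants in [4, 11, 15]. Let $A=A_1A_2=A_2A_1$ and $K=A_1^{-1}EA_2^{-1}$. Then $(A-itI)^{-1}E$ is similar to $A(A-itI)^{-1}K$, whose norm is at most $\|K\|$.

There is no reverse estimate. For
$$A+sE=\mathcal J\Bigl(\begin{bmatrix}1&s\\0&\varepsilon\end{bmatrix}\Bigr),\qquad \varepsilon>0,$$
we have $\det(A+zE-itI)=t^4+(1+\varepsilon^2+z^2)t^2+\varepsilon^2$. Thus $\rho=1/(1+\varepsilon)$ and (2) holds with $k=3$, while $\||A|^{-1/2}E|A|^{-1/2}\|=\varepsilon^{-1/2}$.

### 3.3 Combination with Weyl's absolute bound

Condition (2) forces the rank to be locally constant, whereas [11] allows perturbations that change it. We can cover these by asking for relative accuracy above a threshold $\tau$ and absolute accuracy below it. The perturbation then splits into a congruence and an additive term that is small compared with $\tau$.

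**Theorem 3.3.** *Let $\tau>0$, and let a family of degree at most $d$ satisfy*
$$|\lambda_j(A(s))-\lambda_j(A)|\le k|s|\max\{|\lambda_j(A)|,\tau\}$$
*for all $j$ and all real $|s|\le1/k$. Define $L$ and $\eta$ as in Section 2.2 with $n$ in place of $r$, and assume $50nLk<1$. Then*
$$A(1)=X^*AX+F,\qquad\|X^{\pm1}-I\|\le\eta,\qquad\|F\|\le(2\eta+\eta^2)\tau .$$

*Proof.* For $|t|\ge\tau$ we have $|\lambda_j(A)-it|\ge\max\{|\lambda_j(A)|,\tau\}$. So Theorem 2.3 applies to $f_t(z/k)$ with $n$ in place of $r$. As before, (5) holds for all $t\ge\tau$ with
$$\beta(s)=\frac{c(n,d)k}{(1-50nLks)^2}.$$

Obtain $B(s)$ from $A(s)$ by moving each eigenvalue in $(-\tau,\tau)$ to a nearest endpoint of that interval. Then $\|B(s)-A(s)\|\le\tau$. Taking $t=\max\{\tau,\|A(s)x\|/\|x\|\}$ in (5) gives
$$|x^*A'(s)x|\le2\beta(s)t\|x\|^2\le2\beta(s)\|x\|\,\|B(s)x\| .$$
By Theorem 2.1, there is a $Y(s)$ with
$$\|Y(s)\|\le\beta(s),\qquad\|A'(s)-Y(s)^*A(s)-A(s)Y(s)\|\le2\beta(s)\tau .$$

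Choose $Y$ measurably subject to these two conditions, and define $X(s)$ as in Theorem 2.2. The matrix $F(s)=A(s)-X(s)^*AX(s)$ satisfies $F(0)=0$ and $\|F'\|\le2\beta(\|F\|+\tau)$ almost everywhere. Since $\exp\int_0^1\beta=1+\eta$, Grönwall's inequality gives both bounds. ∎

## 4 The converse for singular values

Following [11], we pass to singular values through Jordan–Wielandt matrices. The additional point is that the congruence can be chosen block diagonal.

**Theorem 4.1.** *Let $G(s)$ be an $m\times n$ matrix polynomial of degree at most $d$, and let $G=G(0)$ have rank $r\ge1$. Suppose that*
$$|\sigma_j(G(s))-\sigma_j(G)|\le k|s|\,\sigma_j(G)$$
*for all $j$ and all real $|s|\le1/k$. If $100kr(d+\log2r)<1$, then $G(1)=X_1^*GX_2$, where for $l=1,2$,*
$$\|X_l^{\pm1}-I\|\le\exp\Bigl(\frac{c(2r,d)\,k}{1-100kr(d+\log2r)}\Bigr)-1 .$$
*For $d=1$, the best coefficient of $k$ as $k\to0$ is $(2/\pi+o(1))\,r\log r$ for large $r$.*

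*Proof.* The family given by $A(s)=\mathcal J(G(s))$ for real $s$ satisfies (2), and $A$ has rank $2r$. By (9), the construction in Theorem 2.2 applies.

Let $J=\operatorname{diag}(I_m,-I_n)$, so that $JA(s)J=-A(s)$. If $Y$ satisfies (6), then so does $JYJ$, and hence so does the block diagonal matrix $(Y+JYJ)/2$. With this choice, $X=\operatorname{diag}(X_1,X_2)$. The $(1,2)$ block of $A(1)=X^*AX$ is the required identity, and (10) gives the bound.

The first construction in Theorem 3.1 is the Jordan–Wielandt matrix of an $N\times N$ pencil. Taking $N=r$ shows that the coefficient of $k$ is at least $(S_{r-1}+S_r)/2$. Both this number and $c(2r,1)$ are $(2/\pi+o(1))\,r\log r$. ∎

**Remark.** If $G=U_r\Sigma_rV_r^*$ is a thin SVD, Theorem 4.1 gives $G(1)=(X_1^*U_r)\Sigma_r(X_2^*V_r)^*$. For small $k$, this is a rank-revealing decomposition in the sense of [3], with the same diagonal factor and nearby outer factors. Corollary 2.4.1, applied to $\mathcal J(G(s))$, bounds the change in the singular vectors. The notion of an accurately determined SVD in [3] has one requirement for singular values and another for singular vectors. Under the hypotheses of Theorem 4.1, the first implies the second, with a loss of at most a constant multiple of $r(d+\log 2r)$.
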